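# Sharp Queue-Regret Rates of Thompson Sampling and UCB for Queueing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast standard bandit algorithms learn to serve a queue. In a queueing bandit, the queue-regret at time $t$ is the expected backlog in excess of that under the best server. Krishnasamy et al. proved a lower bound of order $1/t$ and asked whether UCB or Thompson Sampling (TS) matches it without forced exploration. We show that neither does, for different reasons. On every instance, the queue-regret of UCB1 has recurring spikes of height $t^{-1/2}$, up to logarithmic factors. For TS, we find the rate on every instance up to a constant factor. Although TS errs in slot $t$ with probability $\Theta(1/t)$, its queue-regret can decay as an arbitrarily small power of $t$. Finally, TS with its likelihood raised to a power $\beta\in(0,1]$ achieves $\Theta(1/t)$ on all instances if and only if $\beta\le1/2$.

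## 1. Introduction

Bandit algorithms are usually judged by their expected total number of mistakes, where a mistake is the choice of a suboptimal arm. By this measure, UCB is order-optimal (Auer et al., 2002), and TS attains the optimal constant of Lai & Robbins (1985) (Kaufmann et al., 2012). When unserved jobs wait, the timing of the mistakes also matters. Two scenarios illustrate this.

**Motivating scenario 1: channel selection.** A transmitter chooses one of several channels for each packet. Isolated uses of a weak channel are quickly absorbed. The same number of uses in a row builds a backlog that delays every packet behind them.

**Motivating scenario 2: delay at a given time.** A customer of a service platform sees the queue at the moment of arrival. If the platform explores at predictable moments, some customers bear much more of the cost than a time average suggests.

**Queueing bandits.** Krishnasamy et al. (2016; 2021) model these situations by a queue with $K$ servers of unknown rates. They prove that every consistent policy has queue-regret at least $c/t$ infinitely often. They then ask whether UCB and TS achieve $O(1/t)$ (2021, Sec. 4.2). The obstacle they identify is the lack of bounds on mistakes within a short time interval. They bypass it by adding forced exploration, and obtain $O(\mathrm{polylog}(t)/t)$.

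Later work changes the algorithm, the model, or the criterion. Stahlbuhk et al. (2021) obtain bounded cumulative queue-regret when servers can be probed at no cost during empty slots. Freund et al. (2023) show that UCB is nearly optimal for a time-averaged transient cost. Lee & Kim (2026) design a policy for both stochastic and adversarial service, and Bae et al. (2026) and Bae & Lee (2026) study contextual service rates. These results do not give the queue-regret of unmodified UCB or TS at a given time.

The question is also related to regret tails, which are polynomial for UCB (Audibert et al., 2009). The closest work is Fan & Glynn (2021). They show that asymptotically optimal algorithms neglect the best arm with polynomially small probability, and that a more conservative index lightens this tail. The exponent $\gamma$ below, for $\beta=1$, is the exponent in their tail lower bound, which holds up to a factor $t^{o(1)}$. We need upper and lower bounds for TS up to constants. We also need the probability of a mistake in a single slot, which tail bounds do not determine. Liu et al. (2024) show that optimistic algorithms never stop making mistakes, but their result is pathwise and does not give this probability.

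**Contributions.** We settle the question of Krishnasamy et al. for the single-queue model.

- UCB and KL-UCB miss the $1/t$ rate on **every** instance. For UCB1, the best decay exponent valid at all times is exactly $1/2$ (Theorem 1).
- TS has queue-regret $\Theta(t^{-1}+t^{w-\gamma})$, with $w$ and $\gamma$ explicit. Its mistake probability in slot $t$ is $\Theta(1/t)$, a statement about ordinary Bernoulli bandits (Theorem 2).
- Counting each observation as half an observation gives $\Theta(1/t)$ on all instances, and no larger weight in $(0,1]$ does (Corollary 1).

## 2. System Model

There is one queue and there are $K\ge2$ servers, with rates $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$. Arrivals $A_t$ are i.i.d. Bernoulli$(\lambda)$, where $0<\lambda<\mu_1$. Let $\epsilon=\mu_1-\lambda$ and $\Delta=\mu_1-\mu_2$.

In slot $t$, the agent chooses a server $a_t$ and observes its service $S_t\sim\text{Bernoulli}(\mu_{a_t})$, whether or not a job is present. The queue evolves as
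$$Q(t)=(Q(t-1)+A_t-S_t)^+ .$$
Let $Q^*$ be the queue that always uses server 1. As in Krishnasamy et al. (2021), $Q(0)=Q^*(0)$ is drawn independently from the stationary law of $Q^*$, which is geometric. The *queue-regret* is
$$\Psi(t)=\mathbb E[D(t)],\qquad D(t)=Q(t)-Q^*(t).$$

We generate the services in advance. Server $k$ has an i.i.d. *stack* $X_{k,1},X_{k,2},\dots$, and its $n$-th use returns $X_{k,n}$. Write $s_{k,n}=\sum_{i\le n}X_{k,i}$ and $\hat\mu_{k,n}=s_{k,n}/n$. Let $N_k(t)$ be the number of uses of server $k$ up to slot $t$.

Throughout, $\mathrm{kl}$ is the Bernoulli relative entropy. The positive constants $c,C$ may change from line to line. They depend on the instance and the algorithm, but not on $t$, which is taken sufficiently large.

## 3. UCB and Thompson Sampling

The index policies use each server once and then choose the largest index, with ties broken in a fixed order. With $n=N_k(t-1)$, the index is
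$$U_k(t)=\sup\{q\ge\hat\mu_{k,n}:\ n\,d(\hat\mu_{k,n},q)\le\log t\}.$$
The choice $d(x,q)=(q-x)^2/\alpha$ gives UCB$(\alpha)$, and $\alpha=2$ is UCB1. The choice $d=\mathrm{kl}$, with $q\le1$, gives KL-UCB (Garivier & Cappé, 2011) with exploration level $\log t$.

> **Algorithm 1: TS$(\beta)$, for $0<\beta\le1$**
>
> For $t=1,2,\dots$:
> 1. For each $k$, let $n=N_k(t-1)$ and independently draw $\theta_k(t)\sim\mathrm{Beta}\big(1+\beta s_{k,n},\,1+\beta(n-s_{k,n})\big)$.
> 2. Use server $a_t=\arg\max_k\theta_k(t)$ and observe $S_t$.

TS$(1)$ is the algorithm of Thompson (1933). Smaller values of $\beta$ give fractional posteriors, whose cumulative regret was studied by Jaiswal et al. (2023). None of these policies looks at the queue.

## 4. Regret Analysis

We first treat UCB in Sec. 4.1. For TS, we separate the rare runs in which the best server is starved (Sec. 4.2) from the remaining runs (Sec. 4.3). Complete proofs are in the appendices.

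For a given $t$, set
$$t_0=\lfloor\epsilon t/8\rfloor,\qquad t_1=\lfloor t/2\rfloor,\qquad R=\lceil\log^2t\rceil .$$
An event is *negligible* if its probability is $O(t^{-j})$ for every $j$. The following lemma relates the queue to the mistakes. Its first part is the coupling argument of Krishnasamy et al.

**Lemma 1.** *The two queues can be coupled so that $0\le D(u)\le D(u-1)+\mathbb 1\{a_u\ne1\}$ for all $u$. Moreover:*

1. *$\Psi(t)\ge\lambda\Delta\,\mathbb P\{a_t\neq1\}$.*
2. *For each $C_1$ there is $C_2$ such that the following holds outside a negligible event. If $(t_0,t]$ contains at most $C_1R$ mistakes, then $Q(v)=0$ for some $v\in[t-C_2R,t]$.*

### 4.1 UCB and Its Predictable Mistakes

Call slot $u$ a *switch to $k$* if $a_{u-1}=1$ and $a_u=k\ne1$. For integers $n\ge1$ and $0\le s\le(\mu_1-\Delta/3)n$, define
$$\tau_{n,s}=e^{n\,d(s/n,\mu_1)},\qquad \mathcal W_B=\bigcup_{n,s}\big\{u\ge2:\ |u-\tau_{n,s}|\le Bn^{3/2}\sqrt{\tau_{n,s}}\big\}.$$
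Here $\tau_{n,s}$ is the time at which the index of a server with $s$ successes in $n$ uses reaches $\mu_1$. The set $\mathcal W_B$ is deterministic and sparse.

**Lemma 2.** *For each $B'$ there is $B$ with the following property. Let $u$ be a sufficiently large switch to $k$. If $\hat\mu_{k,N_k(u-1)}\le\mu_1-\Delta/3$, and $|U_1(v)-\mu_1|\le B'\sqrt{\log u/u}$ for $v=u-1,u$, then $u\in\mathcal W_B$.*

**Theorem 1.** *On every instance:*

1. *Under UCB$(\alpha)$ with any $\alpha>0$, and under KL-UCB,*
$$\limsup_{t\to\infty}\ \sqrt t\,(\log t)^4\,\Psi(t)=\infty .$$
2. *Under UCB$(\alpha)$ with $\alpha>3/4$, we have $\Psi(t)=O((\log t)^5/\sqrt t)$.*
3. *Under UCB$(\alpha)$ with $\alpha>1$, we have $\Psi(t)=o(1/t)$ outside a set that contains $O(\sqrt T\log^4T)$ of the first $T$ slots.*

*Sketch of Proof:* Infinitely many switches fall in $\mathcal W_B$, so the mistake probabilities cannot be summable over this set. Conversely, a switch in a given slot confines the success count of server 1 to a few values, each of probability $O(t^{-1/2})$. See Appendix B.

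*Remark 1:* Random rewards do not spread the mistakes of UCB evenly over time. A suboptimal server has only $O(\log^2t)$ relevant pairs $(n,s)$, and each pair nearly fixes the time of the next switch to it.

### 4.2 TS when the Best Server Is Starved

Define
$$\gamma=\frac{\log(1-\mu_1)}{\beta\log(1-\mu_2)}>\frac1\beta,\qquad
w=\begin{cases}0,&\mu_2>\lambda,\\ 1/2,&\mu_2=\lambda,\\ 1,&\mu_2<\lambda.\end{cases}$$
A queue served by server 2 for $t$ slots has length of order $t^w$. Let $m=R^9$, and let $\mathcal E=\{N_1(t_0)\ge m\}$ be the event that server 1 is not starved.

**Lemma 3.** *Under TS$(\beta)$, $\mathbb P(\mathcal E^c)=O(t^{-\gamma})$ and $\mathbb E[D(t);\mathcal E^c]=O(t^{w-\gamma})+o(1/t)$.*

**Lemma 4.** *Under TS$(\beta)$, if $\mu_2\le\lambda$, then $\Psi(t)\ge c\,t^{w-\gamma}$.*

*Sketch of Proof:* If the first $j$ services of server 1 fail, TS waits about $(1-\mu_2)^{-\beta j}$ slots before trying it again. This wait reaches $t$ with probability of order $t^{-\gamma}$. All other histories together contribute at most the same order. See Appendix D.

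### 4.3 TS when the Best Server Is Known Accurately

On $\mathcal E$, the sample $\theta_1$ stays close to $\mu_1$. Let $\tilde{\mathbb P}$ be the law of the process that follows TS up to $t_1$ and afterwards replaces $\theta_1(u)$ by $\mu_1$. Under $\tilde{\mathbb P}$, the counts and success counts of the suboptimal servers form a time-homogeneous Markov chain after $t_1$. Its jumps are exactly the mistakes. Such a chain cannot concentrate a small number of jumps on a particular slot.

**Lemma 5.** *Let $T_z$ be the time of the $z$-th change of state of a time-homogeneous countable Markov chain without absorbing states. Then $\tau\,\mathbb P\{T_z=\tau\}\le z\,\mathbb P\{T_z\le\tau\}$ for all $\tau,z\ge1$.*

It remains to control $Z$, the number of mistakes in $(t_1,t]$. We do so by bounding from below the number of earlier uses of each suboptimal server. Wu et al. (2018) and Jung et al. (2020) use lower bounds of this kind, for UCB, to rule out later mistakes. Here we need the count to within an additive constant.

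Let $p_{k,n}$ be the probability that a sample of server $k$ exceeds $\mu_1$, given its first $n$ services. For a small constant $c_0$, let
$$n_0=\lceil c_0\log t\rceil,\qquad \nu_k(b)=\min\{n\ge n_0:\ p_{k,n}\le b\}.$$

**Lemma 6.** *For $k\ne1$, $x\ge1$ and $z\ge1$,*
$$\mathbb P\{\mathcal E,\ N_k(t_1)<\nu_k(x/t)\}\le C/x+Ct^{-c},\qquad
\tilde{\mathbb P}\{\mathcal E,\ Z\ge z\}\le Ce^{-cz}+Ct^{-c}.$$

To return to TS, we need a multiplicative comparison, because the events of interest have probability of order $1/t$.

**Lemma 7.** *There is an event $\mathcal A\subseteq\mathcal E$, with $\mathcal E\setminus\mathcal A$ negligible under $\mathbb P$, such that $\mathbb E[Y;\mathcal A]\le2\,\tilde{\mathbb E}[Y;\mathcal E]$ for every nonnegative function $Y$ of the stacks, the arrivals, and the actions up to $t$.*

These lemmas give our main result.

**Theorem 2.** *Under TS$(\beta)$ with $0<\beta\le1$, on every instance,*
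$$\mathbb P\{a_t\ne1\}=\Theta(1/t),\qquad \Psi(t)=\Theta\big(t^{-1}+t^{w-\gamma}\big).$$

*Sketch of Proof:* By Lemma 5, the $z$-th mistake after $t_1$ falls in a given slot near $t$ with probability $O(z/t)\,\tilde{\mathbb P}\{Z\ge z\}$. After $z$ mistakes, the excess backlog is at most $z$ and lasts $O(z)$ slots. Lemma 6 bounds the sum over $z$. See Appendix E.

**Corollary 1.** *TS$(\beta)$ has $\Psi(t)=\Theta(1/t)$ on all instances if and only if $\beta\le1/2$. For TS$(1)$ and any $\eta>0$, there is a two-server instance with $t^\eta\Psi(t)\to\infty$.*

Indeed, $\beta\le1/2$ gives $\gamma-w>1$. Conversely, if $\mu_2<\lambda<\mu_1$ and $\mu_1\downarrow\mu_2$, then $\gamma-w\to1/\beta-1$.

*Remark 2:* Suppose $\mu_2<\lambda$. Then standard TS achieves $O(1/t)$ exactly when $1-\mu_1\le(1-\mu_2)^2$, that is, when one attempt by the best server is at least as reliable as two attempts by the second best. For $(\mu_1,\mu_2,\lambda)=(0.55,0.50,0.52)$, its queue-regret decays only as $t^{-0.152\ldots}$.

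## 5. Conclusions and Future Work

Neither UCB nor standard TS guarantees $O(1/t)$ queue-regret. UCB fails because its mistakes occur at predictable times. TS spreads its mistakes evenly, but occasionally makes very many in a row, and halving the weight of each observation repairs this.

Our results concern a fixed instance as $t\to\infty$. The dependence of the constants on $\epsilon$ and $K$, the logarithmic factor in Theorem 1, and the rates for several queues remain to be determined.

# Appendices

## A. Proof of Lemma 1

Define the service $S_u^*$ of $Q^*$ as follows. If $S_u=1$, let $S_u^*=1$. Otherwise, let $S^*_u=1$ with probability $(\mu_1-\mu_{a_u})/(1-\mu_{a_u})$, using a fresh coin. The $S_u^*$ are i.i.d. Bernoulli$(\mu_1)$ and independent of the arrivals, and $0\le S_u^*-S_u\le\mathbb 1\{a_u\neq1\}$. The bounds on $D$ follow because $x\mapsto x^+$ is nondecreasing and 1-Lipschitz. In particular, $D(t)\le t$, and $D(v)=0$ whenever $Q(v)=0$.

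**Part 1.** If $A_t=1$, $S_t=0$ and $S_t^*=1$, then $D(t)\ge1$. Given $a_t=k$, this event has probability $\lambda(\mu_1-\mu_k)$.

**Part 2.** By the geometric tail of $Q(0)$ and the Azuma–Hoeffding inequality, outside a negligible event,
$$Q(0)\le R,\qquad \sum_{u=v+1}^t(A_u-\lambda-S_u+\mu_{a_u})\le\sqrt{R(t-v)}\quad\text{for all }v<t.\tag{1}$$
Let $v$ be the last slot in $[t_0,t]$ with $Q(v)=0$, or $v=t_0$ if there is none. Put $l=t-v$. The queue is positive on $(v,t]$, so
$$0\le Q(t)\le Q(v)-\epsilon l+\sqrt{Rl}+C_1R .$$
If there were no empty slot, then $Q(v)\le R+\epsilon t/8$ and $l\ge7t/8$, which would make the right side negative. Hence $Q(v)=0$, and the inequality gives $l\le C_2R$. ∎

## B. Analysis of UCB

### B.1 Proof of Lemma 2

Let $\xi=B'\sqrt{\log u/u}$. Server $k$ has the same statistics $(n,s)$ in slots $u-1$ and $u$. The choices in these slots give $U_k(u)\ge\mu_1-\xi$ and $U_k(u-1)\le\mu_1+\xi$. Therefore
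$$n\,d(s/n,\mu_1-\xi)\le\log u,\qquad n\,d(s/n,\mu_1+\xi)\ge\log(u-1).$$
For $0\le x\le\mu_1-\Delta/3$ and $q$ near $\mu_1$, the function $d(x,q)$ lies between two positive constants and is uniformly Lipschitz in $q$. Thus $n=\Theta(\log u)$, and
$$|\log u-\log\tau_{n,s}|\le Cn\xi+2/u\le Cn^{3/2}/\sqrt u .$$
The right side tends to zero, so $|u-\tau_{n,s}|\le Bn^{3/2}\sqrt{\tau_{n,s}}$ for a suitable $B$. ∎

### B.2 Proof of Theorem 1

**Part 1.** We first show that, almost surely, every server is used infinitely often. Consider the most used server up to $t$, at its last use $u\in[t/K,t]$. Its count is at least $t/K-1$, so its index is at most $\mu_1+o(1)$. The index of a server used finitely often would tend to $\infty$ under UCB$(\alpha)$, and to $1$ under KL-UCB. This is a contradiction.

All empirical means therefore converge. Eventually $U_1\ge\mu_1-\Delta/4$, while the other empirical means are at most $\mu_1-\Delta/2$. A suboptimal server is then chosen in slot $u$ only if its count is at most $C\log u$. Hence $N_1(u)/u\to1$.

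By Hoeffding's inequality and the Borel–Cantelli lemma, eventually $|\hat\mu_{1,n}-\mu_1|\le\sqrt{\log n/n}$. Since $d(x,q)\ge c(q-x)^2$, every late switch satisfies the conditions of Lemma 2 with a deterministic $B'$. There are infinitely many switches. The Borel–Cantelli lemma then forces
$$\sum_{u\in\mathcal W_B}\mathbb P\{a_u\ne1\}=\infty .$$
On the other hand, $\log\tau_{n,s}=\Theta(n)$ uniformly in $s$, so
$$\sum_{u\in\mathcal W_B}\frac1{\sqrt u\,\log^4u}\le C\sum_{n\ge1}(n+1)\,n^{3/2}\,n^{-4}<\infty .$$
Thus $\sqrt u\,(\log u)^4\,\mathbb P\{a_u\neq1\}$ is unbounded, and Lemma 1 completes the proof.

**Part 2.** Let $G$ be the event that $|\hat\mu_{k,n}-\mu_k|\le\sqrt{\alpha\log t_0/n}$ for all $k$ and $n\le t$. On a block $x\le n\le(1+\eta)x$, the maximal Hoeffding inequality bounds the failure probability for one server by $2t_0^{-2\alpha/(1+\eta)}$. There are $O(\log t)$ blocks, so $\mathbb P(G^c)=O(t^{-2\alpha'})$ for every $\alpha'<\alpha$.

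On $G$, we have $U_1\ge\mu_1$ throughout $(t_0,t]$. A suboptimal server is therefore chosen there only from a count of at most $4\alpha\log t/\Delta^2$. This allows $O(\log t)$ mistakes. By Lemma 1, outside a further negligible event, $D(t)\le C\log t$, and $D(t)>0$ requires a switch $u\in[t-CR,t]$.

At such a switch, to $k$ say, server 1 has been used $i$ times in $(t_0,u-1]$, where $i=u-t_0-O(\log t)\ge t/2$. Both $U_1$ and $U_k$ change by $O(1/t)$ between slots $u-1$ and $u$. Hence
$$|U_1(u)-U_k(u)|\le C/t.\tag{2}$$

Condition on the history up to $t_0$ and on the stacks of the suboptimal servers. Fix the values of $u$, $k$, $N_k(u-1)$ and $i$, for which there are $O(R\log^2t)$ choices. Then (2) confines the number of successes among the next $i$ entries of stack 1 to an interval of bounded length. This number is Binomial$(i,\mu_1)$, so the probability is $O(t^{-1/2})$. Consequently,
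$$\Psi(t)\le C\,R\,(\log t)^3\,t^{-1/2}+O(t^{1-2\alpha'}).$$
Choose $\alpha'>3/4$.

**Part 3.** On $G$, the switch above has $|U_1(v)-\mu_1|\le\xi=O(\sqrt{\log u/u})$ for $v=u-1,u$. With $n=N_k(u-1)$,
$$\hat\mu_{k,n}-\sqrt{\alpha\log t_0/n}\le\mu_k,\qquad \hat\mu_{k,n}+\sqrt{\alpha\log t_0/n}\le U_k(u-1)\le\mu_1+\xi .$$
Adding these gives $\hat\mu_{k,n}\le\mu_1-\Delta/3$. Thus $u\in\mathcal W_B$ by Lemma 2.

If $[t-CR,t]$ does not meet $\mathcal W_B$, we conclude that $\Psi(t)=O(t^{1-2\alpha'})$, which is $o(1/t)$ for $\alpha'>1$. Only $O(\log^2T)$ of the intervals forming $\mathcal W_B$ meet $[1,T]$, and each has length $O(\sqrt T\log^{3/2}T)$. This bounds the number of exceptional slots. ∎

## C. Preliminaries for TS

### C.1 Beta estimates

Let $g$, $F$ and $\bar F=1-F$ be the density, distribution function and tail of $\theta\sim\mathrm{Beta}(1+\beta s,1+\beta(n-s))$. Write $\mathrm{kl}^+(x,y)=\mathrm{kl}(x,y)\mathbb 1\{x<y\}$, and read $n\,\mathrm{kl}$ as zero when $n=0$.

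**Lemma 8.** *Uniformly in $n$, $s$, and $y$ in a compact subinterval of $(0,1)$:*

- *(a) $g(y)\le C(n+1)F(y)\bar F(y)$. In particular, $\log\bar F$ is $C(n+1)$-Lipschitz on this interval.*
- *(b) $\min\{F(y),\bar F(y)\}\ge e^{-C(n+1)}$, and $\bar F(y)\ge c(n+1)^{-1}e^{-\beta n\,\mathrm{kl}^+(s/n,y)}$.*
- *(c) $\mathbb P\{|\theta-s/n|\ge x\}\le(n+1)e^{-2\beta nx^2}$ for $n\ge1$ and $x>0$.*

*Proof.* We have $g(y)=e^{-\beta n\,\mathrm{kl}(s/n,y)}/I$ with $I\le1$. Let $H$ be the binary entropy. Since $\beta\le1$,
$$I\ge\int_0^1e^{-n\,\mathrm{kl}(s/n,y)}dy=\frac{e^{nH(s/n)}}{(n+1)\binom ns}\ge\frac1{n+1}.$$
Pinsker's inequality now gives (c).

On a slightly larger compact interval, $|(\log g)'|\le Cn$. Hence $g\ge c\,g(y)$ within distance $c/(n+1)$ of $y$, and $\min\{F(y),\bar F(y)\}\ge c\,g(y)/(n+1)$. This proves (a), and it proves (b) except for the second bound when $s\ge yn$. In that case, $\bar F(y)$ is increasing in $s$ by the monotone likelihood ratio, and $n\,\mathrm{kl}(s/n,y)\le C$ at $s=\lceil yn\rceil$. ∎

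### C.2 Regular runs and waiting times

Let $\mathcal S$ be the $\sigma$-field of the stacks, the arrivals and $Q(0)$. Call the stacks *regular* if $|\hat\mu_{k,n}-\mu_k|\le\sqrt{R/n}$ for all $k$ and $1\le n\le t$. Let $\mathcal G$ be the event that the stacks are regular, that (1) holds, and that
$$|\theta_k(u)-\mu_k|\le2\sqrt{R/N_k(u-1)}\quad\text{for all }k\text{ and }u\le t,$$
where the right side is infinite for a zero count. By Hoeffding's inequality and Lemma 8(c), $\mathcal G^c$ is negligible.

Let $q_{i,n}(y)$ be the tail $\bar F(y)$ at $(n,s_{i,n})$, so that $p_{k,n}=q_{k,n}(\mu_1)$. We use the waiting-time argument of Agrawal & Goyal (2013). Let $O_{i,n}(y)$ count the slots $u$ in which $N_i(u-1)=n$ and all samples other than $\theta_i(u)$ are at most $y$. In each such slot, $\theta_i(u)>y$ has conditional probability $q_{i,n}(y)$, and it causes server $i$ to be chosen. Therefore
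$$\mathbb P\{O_{i,n}(y)>j\mid\mathcal S\}\le(1-q_{i,n}(y))^j,\qquad j=0,1,\dots\tag{3}$$

The next lemma allows ties and zero rates.

**Lemma 9.** *Let all rates lie in $[0,1)$, and let $\mu_i>0$.*

1. *Outside a negligible event, the number of slots $u\le t$ with $\mu_{a_u}<\mu_i$ is at most $L_i$, where $L_i$ depends only on stack $i$ and $\mathbb EL_i\le CR^4$.*
2. *If $\mu_i$ is the largest rate, then almost surely, for all large $u$, some server of rate $\mu_i$ has a sample of at least $\mu_i-u^{-1/3}$ in slot $u$.*

*Proof.* Call a server slow if its rate is below $\mu_i$. Fix $y\in(0,\mu_i)$ above all slow rates. On $\mathcal G$, a slow server is chosen with a sample above $y$ at most $CR$ times. In any other slot that uses a slow server, all samples are at most $y$, which forces $N_i(u-1)\le CR$.

By (3), $O_{i,n}(y)>2R/q_{i,n}(y)$ has probability at most $e^{-R}$. We may therefore take
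$$L_i=CR+2R\sum_{n\le CR}1/q_{i,n}(y).$$
Since $\mathbb P\{s_{i,n}=s\}\le e^{-n\,\mathrm{kl}(s/n,\mu_i)}\le e^{-n\,\mathrm{kl}^+(s/n,y)}$, Lemma 8(b) gives $\mathbb E[1/q_{i,n}(y)]\le C(n+1)^2$. This proves Part 1.

For Part 2, apply Markov's inequality and the Borel–Cantelli lemma along $t=2^j$. Eventually $\mathcal G$ holds and at most $t/2$ slots use slow servers. Before any large slot $u$, some server of rate $\mu_i$ has then been used at least $u/(4K)$ times. By $\mathcal G$ at the next power of two, its sample is at least $\mu_i-C\log u/\sqrt u$. ∎

## D. TS when the Best Server Is Starved

### D.1 Proof of Lemma 3

**Step 1: the tail of the mean waiting time.** We claim that
$$M_0=\sum_{n\ge1}\frac{\mathbb 1\{s_{1,n}<\mu_2n\}}{q_{1,n}(\mu_2)}\quad\text{satisfies}\quad\mathbb P\{M_0>x\}\le Cx^{-\gamma}\ \text{ for all }x>0.\tag{4}$$

Let $r=\beta\gamma>1$, so that $1-\mu_1=(1-\mu_2)^r$. The function
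$$\varphi(z)=\mathrm{kl}(z,\mu_1)-r\,\mathrm{kl}(z,\mu_2)$$
equals $(r-1)H(z)$ plus a constant multiple of $z$. It is concave, and $\varphi(\mu_2)>0$.

Fix an integer $s_0$ with $(r-1)s_0\ge1+3\gamma$. For $s_0\le s\le\mu_2n$,
$$n\varphi(s/n)\ge\min\{n\varphi(s_0/n),\,n\varphi(\mu_2)\}\ge(r-1)s_0\log n-C .$$
Lemma 8(b) then gives
$$\mathbb E\big[q_{1,n}(\mu_2)^{-\gamma};\ s_0\le s_{1,n}<\mu_2n\big]\le Cn^\gamma\sum_{s_0\le s<\mu_2n}e^{-n\varphi(s/n)}\le Cn^{-2\gamma}.$$
By Minkowski's inequality, the terms of $M_0$ with $s_{1,n}\ge s_0$ have a sum in $L^\gamma$. This sum satisfies the tail bound in (4).

Now fix $s<s_0$, and let $h_n=(n^s(1-\mu_2)^n)^{-\beta}$. For $n>s$,
$$\int_0^1y^{\beta s}(1-y)^{\beta(n-s)}dy\le\int_0^\infty y^{\beta s}e^{-\beta(n-s)y}dy\le Cn^{-1-\beta s}.$$
By Lemma 8(a), $1/q_{1,n}(\mu_2)\le Ch_n$ when $s_{1,n}=s$. Also $\sum_{n\le j}h_n\le Ch_j$, because $h_{n+1}/h_n$ has a limit greater than one. Hence the terms with $s_{1,n}=s$, if there are any, sum to at most $C'h_J$, where $J$ is the last such $n$.

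Let $j$ be the first positive integer with $C'h_j>x$. If this sum exceeds $x$, then $J\ge j$, and so $s_{1,j}\le s$. That event has probability at most
$$Cj^s(1-\mu_1)^j\le C\big(j^s(1-\mu_2)^j\big)^r=Ch_j^{-\gamma}\le Cx^{-\gamma}.$$
A union bound over the $s_0+1$ parts of $M_0$ proves (4).

**Step 2: the probability of starvation.** Let $M=\sum_{n<m}1/q_{1,n}(\mu_2)$. It depends only on the first $m$ entries of stack 1, and $M\le Cm^2+M_0$ by Lemma 8(b).

Set $y=\mu_2+1/m$. On $\mathcal G$, at most $K(4Rm^2+1)$ slots use a suboptimal server whose sample exceeds $y$. Hence $\sum_{n<m}O_{1,n}(y)\ge t_0/2$ on $\mathcal G\cap\mathcal E^c$.

Fix $\ell>\gamma$. By (3) and Lemma 8(a), the conditional $L^\ell$ norm of $O_{1,n}(y)$ is at most $C/q_{1,n}(\mu_2)$ for $n<m$. The inequalities of Minkowski and Markov give
$$\mathbb P(\mathcal G\cap\mathcal E^c\mid\mathcal S)\le\Phi:=\min\{1,C(M/t)^\ell\}.$$
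By (4),
$$\mathbb E\Phi\le C(m^2/t)^\ell+C\int_0^1x^{\ell-1}(tx)^{-\gamma}dx\le Ct^{-\gamma}.$$
This proves the first assertion.

**Step 3: the backlog.** Suppose $D(t)\le V$ outside a negligible event, where $V\ge0$ is $\mathcal S$-measurable and independent of $M$. Since $D(t)\le t$ always, Step 2 gives
$$\mathbb E[D(t);\mathcal E^c]\le\mathbb E[V\Phi]+o(1/t)\le Ct^{-\gamma}\,\mathbb EV+o(1/t).$$
To construct $V$, we use $D(t)\le Q(t)\le Q(0)+\max_{v\le t}\sum_{u=v+1}^t(A_u-S_u)$.

**Case 1: $\mu_2<\lambda$.** Take $V=t$.

**Case 2: $\mu_2>\lambda$.** By (1) and Lemma 9, a sum over $l$ slots is at most $\sqrt{Rl}-(\mu_2-\lambda)l+L_2$. Take $V=CR+L_2$. Then $t^{-\gamma}\mathbb EV=o(1/t)$.

**Case 3: $\mu_2=\lambda$.** Write $A_u-S_u=(A_u-\lambda)+(\lambda-\mu_{a_u})+(\mu_{a_u}-S_u)$, and group the last terms by server. We may take $V=R+L_2+m+2\Gamma$, where
$$\Gamma=\max_{v\le t}\Big|\sum_{u\le v}(A_u-\lambda)\Big|+\sum_{k\ne1}\max_{n\le t}|s_{k,n}-n\mu_k|+\max_{m\le n\le t}|s_{1,n}-s_{1,m}-(n-m)\mu_1| .$$
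This $V$ is independent of $M$, and $\mathbb EV=O(\sqrt t)$ by Doob's inequality. ∎

### D.2 Proof of Lemma 4

Let $\mathbb P^0$ be the law of the process when server 1 always fails. By Lemma 9, with $\mathbb P^0$-probability $1-o(1)$ as $j\to\infty$, we have $\max_{k\ne1}\theta_k(u)\ge\mu_2-u^{-1/3}$ for all $u>j$.

After $j$ failures, $\theta_1$ exceeds $y$ with probability $(1-y)^{1+\beta j}$. Splitting the following sum at $u=j^3$ gives
$$\begin{aligned}\mathbb P^0\{N_1(t)>j\}&\le o(1)+\sum_{j<u\le t}(1-\mu_2+u^{-1/3})^{\beta j}\\&\le o(1)+j^3(1-\mu_2/2)^{\beta j}+e^{1/(1-\mu_2)}\,t\,(1-\mu_2)^{\beta j}.\end{aligned}$$
Take the least $j$ for which the last term is at most $1/10$. Then $j\to\infty$ with $t$, and $(1-\mu_1)^j\ge ct^{-\gamma}$.

Under $\mathbb P^0$, the total service is independent of the arrivals and is stochastically dominated by Binomial$(t,\mu_2)$. For a small $c_1>0$, the law of large numbers (if $w=1$) or the central limit theorem (if $w=1/2$) gives $\sum_{u\le t}(A_u-S_u)\ge2c_1t^w$ with probability at least $1/3$. Thus
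$$\mathcal B=\{N_1(t)\le j,\ Q(t)\ge2c_1t^w\}$$
has $\mathbb P^0(\mathcal B)\ge1/5$.

Given that the first $j$ entries of stack 1 are zero, the true process has law $\mathbb P^0$ until the $(j+1)$-th service of server 1. Hence $\mathbb P(\mathcal B)\ge(1-\mu_1)^j/5$. Since $D(t)\ge0$ and $Q^*(t)$ is geometric,
$$\Psi(t)\ge c_1t^w\big(\mathbb P(\mathcal B)-\mathbb P\{Q^*(t)>c_1t^w\}\big)\ge ct^{w-\gamma}.\qquad∎$$

## E. TS when the Best Server Is Known Accurately

Let $\delta=R^{-3}$ and $R_1=\lceil16R/\Delta^2\rceil$. Let $\pi_k(u)$ be the probability that TS chooses $k$ in slot $u$, given $\mathcal S$ and the earlier actions.

Suppose that the stacks are regular, $\mathcal E$ holds, and $u\in(t_0,t]$. Lemma 8 gives the following facts for $k\ne1$.

- **(F1)** $|\theta_1(u)-\mu_1|>\delta$ has conditional probability at most $e^{-R^2}$. This uses $\sqrt{R/m}\le\delta/2$ and $m\delta^2=R^3$.
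- **(F2)** $p_{k,n}\le t^{-3}$ for $R_1\le n\le t$, and $q_{k,n}(\mu_1+\delta)\ge p_{k,n}/2$ for $n\le R_1$.
- **(F3)** If $n=N_k(u-1)\le R_1$, then
$$1-\pi_1(u)\ge p_{k,n}/4,\qquad \pi_k(u)\ge\tfrac12p_{k,n}\big(\pi_1(u)-e^{-R^2}\big).$$

For the first bound in (F3), a mistake occurs if $\theta_k>\mu_1+\delta\ge\theta_1$. For the second, server $k$ is chosen if it alone exceeds $\mu_1+\delta$. The other samples are all at most $\mu_1+\delta$ with probability at least $\pi_1(u)-e^{-R^2}$, independently of $\theta_k$.

The definition of $\mathcal G$ also gives:

- **(F4)** On $\mathcal G\cap\mathcal E$, every mistake in $(t_0,t]$ uses a server whose count is below $R_1$. There are thus at most $KR_1$ such mistakes.

### E.1 Proof of Lemma 5

Condition on the sequence of states visited, with consecutive repetitions removed. Then $T_z=G_1+\dots+G_z$, where the $G_j$ are independent geometric variables on $\{1,2,\dots\}$. Their mass functions are nonincreasing, so $i\,\mathbb P\{G_j=i\}\le\mathbb P\{G_j\le i\}$.

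Conditioning also on the other summands gives $\mathbb E[G_j;T_z=\tau]\le\mathbb P\{T_z\le\tau\}$. Sum over $j$ and remove the conditioning. ∎

### E.2 Proof of Lemma 6

Fix $k\ne1$ and write $p_n=p_{k,n}$. By Lemma 8(b), we can choose $c_0$ so that $p_n\ge t^{-1/2}$ for all $n\le n_0$.

**Step 1: $\sqrt{p_n}$ contracts.** Let $\theta$ follow the sampling law after $n$ services. Then
$$\frac{p_{n+1}}{p_n}=\frac{\mathbb E[f(\theta)\mid\theta>\mu_1]}{\mathbb E[f(\theta)]},$$
where $f(\theta)=\theta^\beta$ after a success and $f(\theta)=(1-\theta)^\beta$ after a failure.

Let $n\to\infty$ and $\hat\mu_{k,n}\to\mu_k$. The law of $\theta$ concentrates at $\mu_k$ by Lemma 8(c). Its law given $\theta>\mu_1$ concentrates at $\mu_1$, by Lemma 8(a) and the bound $(\log g)'\le-cn$ on $[\mu_1,1)$. The two possible ratios therefore tend to $(\mu_1/\mu_k)^\beta$ and $((1-\mu_1)/(1-\mu_k))^\beta$. By the strict Jensen inequality,
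$$\mu_k\Big(\frac{\mu_1}{\mu_k}\Big)^{\beta/2}+(1-\mu_k)\Big(\frac{1-\mu_1}{1-\mu_k}\Big)^{\beta/2}<1 .$$
Hence there are $\eta\in(0,\Delta/2]$ and $\rho\in(0,1)$ such that, for large $n$ with $|\hat\mu_{k,n}-\mu_k|\le\eta$,
$$\mathbb E\big[\sqrt{p_{n+1}}\mid X_{k,1},\dots,X_{k,n}\big]\le\rho\sqrt{p_n},\qquad p_{n+1}\ge c\,p_n.\tag{5}$$

Let $\mathcal D_k$ be the event that $|\hat\mu_{k,n}-\mu_k|\le\eta$ for all $n\ge n_0$. Hoeffding's inequality gives $\mathbb P(\mathcal D_k^c)\le Ct^{-c}$.

The stopping time $\nu_k(b)$ is almost surely finite, since $p_n\to0$. Bound the indicator of $\mathcal D_k$ by the indicator that its condition holds at the $i$ counts starting from $\nu_k(b)$, and iterate (5). This gives
$$\mathbb E\big[\sqrt{p_{\nu_k(b)+i}}\,;\mathcal D_k\big]\le\rho^i\sqrt b.\tag{6}$$

Every $n\ge n_0$ with $p_n\in(b,2b]$ is at least $\nu_k(2b)$. By (6) and Markov's inequality, the expected number of such $n$ on $\mathcal D_k$ is at most $\sqrt2/(1-\rho)$. Summing over the ranges $(2^jb,2^{j+1}b]$, $j\ge0$, shows that
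$$\Lambda(b)=\sum_{n<\nu_k(b)}\frac1{p_n}\quad\text{satisfies}\quad\mathbb E[\Lambda(b);\mathcal D_k]\le n_0\sqrt t+C/b.\tag{7}$$

**Step 2: the first inequality.** Let $\nu=\nu_k(x/t)$. On regular stacks, $\nu\le R_1$ by (F2). Let $J$ count the slots $u\in(t_0,t_1]$ with $a_u=1$ and $N_k(u-1)<\nu$. Each count of server $k$ is left at most once, so on regular stacks (F3) gives
$$\mathbb E[J\,\mathbb 1_{\mathcal E}\mid\mathcal S]\le1+\mathbb E\Big[\sum_u\frac{2\cdot\mathbb 1\{a_u=k,\ N_k(u-1)<\nu\}}{p_{N_k(u-1)}}\,\Big|\,\mathcal S\Big]\le1+2\Lambda(x/t).$$
On $\mathcal G\cap\mathcal E\cap\{N_k(t_1)<\nu\}$, (F4) gives $J\ge t_1-t_0-KR_1\ge t/4$. Markov's inequality and (7) prove the claim.

**Step 3: the second inequality.** Let $Z_k=N_k(t)-N_k(t_1)$. Under $\tilde{\mathbb P}$, the event $Z_k>z$ requires a sample above $\mu_1$ at count $N_k(t_1)+z$. Given $\mathcal S$ and the actions up to $t_1$, its probability is at most $\min\{1,t\,p_{N_k(t_1)+z}\}$. When $N_k(t_1)\ge\nu$, this is at most $\sum_{i\ge z}\sqrt{t\,p_{\nu+i}}$.

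The two laws agree up to $t_1$. Step 2 and (6) therefore give
$$\tilde{\mathbb P}\{\mathcal E,Z_k>z\}\le C/x+Ct^{-c}+C\sqrt x\,\rho^z .$$
Take $x=\rho^{-z}$, and use $Z=\sum_{k\ne1}Z_k$. ∎

### E.3 Proof of Lemma 7

Let $\mathcal A$ be the event that the stacks are regular, $\mathcal E$ holds, every mistake in $(t_1,t]$ is made from a count below $R_1$, and
$$\Sigma:=\sum_{u=t_1+1}^t(1-\pi_1(u))\le2(KR_1+R).$$
This event is determined by the stacks and the actions. The exponential supermartingale for Bernoulli variables gives $\mathbb E\exp((1-e^{-1})\Sigma-Z)\le1$. Hence
$$\mathbb P\{Z\le KR_1,\ \Sigma>2(KR_1+R)\}\le e^{-R}.$$
Together with (F4), this shows that $\mathcal E\setminus\mathcal A$ is negligible.

Fix stacks and actions in $\mathcal A$, and a slot $u\in(t_1,t]$. Let $g_j$ and $F_j$ describe the current sampling law of server $j$. Given $\theta_1=y$, the choice probabilities are
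$$\psi_1(y)=\prod_{j\ne1}F_j(y),\qquad\psi_k(y)=\int_y^1g_k(x)\prod_{j\ne1,k}F_j(x)\,dx\quad(k\neq1).$$
Thus $\pi_k(u)=\mathbb E\,\psi_k(\theta_1)$, while the corresponding probability under $\tilde{\mathbb P}$ is $\psi_k(\mu_1)$. Note that
$$\psi_k(y)\ge\bar F_k(y)\prod_{j\ne1,k}F_j(y)\qquad(k\ne1).\tag{8}$$
By Lemma 8(b) for counts below $R_1$, and (F2) for the other counts, $\psi_{a_u}(\mu_1)\ge e^{-CR}$.

**Case 1: $a_u=k\ne1$.** Lemma 8(a) and (8) give $|\psi_k'|\le CR\,\psi_k$ near $\mu_1$. By (F1), $\pi_k(u)\le\psi_k(\mu_1-\delta)+e^{-R^2}$. Therefore
$$\log\frac{\pi_k(u)}{\psi_k(\mu_1)}\le CR\delta+t^{-2}.$$

**Case 2: $a_u=1$.** For a server $j\neq1$ with count below $R_1$, Lemma 8(a) and (F3) give
$$\log\frac{F_j(\mu_1+\delta)}{F_j(\mu_1)}\le CR\delta\,\bar F_j(\mu_1)\le CR\delta\,(1-\pi_1(u)).$$
For any other suboptimal server, the left side is at most $2t^{-3}$ by (F2). Since $\pi_1(u)\le\psi_1(\mu_1+\delta)+e^{-R^2}$,
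$$\log\frac{\pi_1(u)}{\psi_1(\mu_1)}\le CR\delta\,(1-\pi_1(u))+t^{-2}.$$

Summing over $u$, the log-likelihood ratio of the actions is at most
$$CR\delta\,(Z+\Sigma)+1/t=O(1/R).$$
The stacks and arrivals have the same law in both processes. Hence $d\mathbb P/d\tilde{\mathbb P}\le2$ on $\mathcal A$. ∎

### E.4 Proof of Theorem 2

**1) Upper bound.** By Lemma 3, it suffices to prove $\mathbb E[D(t);\mathcal E]=O(1/t)$.

By (F4) and Lemma 1, outside a negligible part of $\mathcal E$, the last empty slot $v\le t$ satisfies $v\ge t-W$, where $W=\lceil C_2R\rceil$. If $D(t)>0$, then the last mistake occurs after $v$, we have $D(t)\le Z\le KR_1$, and $\sum_{i=v+1}^t(A_i-S_i)=Q(t)>0$.

Let $T_z$ be the slot of the $z$-th mistake after $t_1$. Let $B_u$ be the event that $\sum_{i=v+1}^t(A_i-S_i)>0$ for some $v\in[t_1,u)$. We have shown that, outside a negligible part of $\mathcal E$,
$$D(t)\le Y:=\sum_{z\le KR_1}\ \sum_{t-W<u\le t}z\,\mathbb 1\{T_z=u,\ Z=z\}\,\mathbb 1_{B_u}.$$

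Under $\tilde{\mathbb P}$, condition on the observed history up to $t_1$ and on the later actions, with $Z=z$. The later arrivals and services of server 1 remain independent Bernoulli variables, because these actions do not depend on them.

Over the last $l\le t-t_1$ slots, $\sum(A_i-S_i\mathbb 1\{a_i=1\})$ has conditional mean at most $z-\epsilon l$. For $l\ge2z/\epsilon$, it is positive with probability at most $e^{-\epsilon^2l/8}$, by Hoeffding's inequality. Hence $B_u$ has conditional probability at most $Ce^{-c(t-u)}$ when $t-u\ge2z/\epsilon$, and at most one otherwise. These bounds sum over $u$ to at most $Cz$.

Since $u-t_1\ge t/3$, Lemma 5 applied conditionally on the history up to $t_1$ gives
$$\tilde{\mathbb P}\{\mathcal E,T_z=u\}\le\frac{3z}t\,\tilde{\mathbb P}\{\mathcal E,Z\ge z\}.$$
Lemma 6 now yields
$$\tilde{\mathbb E}[Y;\mathcal E]\le\frac Ct\sum_{z\le KR_1}z^3\big(e^{-cz}+t^{-c}\big)=O(1/t).$$
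Lemma 7 transfers this bound to TS, which proves the upper bound on $\Psi(t)$.

The law of the actions does not depend on $\lambda$. Applying the bound with any $\lambda\in(0,\mu_2)$, together with Lemma 1, gives $\mathbb P\{a_t\ne1\}=O(1/t)$.

**2) Lower bound.** By Lemmas 1 and 4, and since $t^{-\gamma}=o(1/t)$, it suffices to prove $\mathbb P\{a_t\ne1\}\ge c/t$.

Write $p_n=p_{2,n}$ and $\nu=\nu_2(1/t)$. Fix an integer $z$ and let $n=\nu+z$. On $\mathcal D_2$, Lemma 8(c) gives $n=O(\log t)$.

By Lemma 9, with probability $1-o(1)$, we have $\theta_1(u)\ge\mu_1-u^{-1/3}$ for all $u>n_0$. In that case, $N_2(t)>n$ requires a slot $u\in(n,t]$ with $N_2(u-1)=n$ and $\theta_2(u)\ge\mu_1-u^{-1/3}$. Given $\mathcal S$, on $\mathcal D_2$, Lemma 8(a) bounds the probability of such a slot by
$$\sum_{n<u\le t}p_n\,e^{Cnu^{-1/3}}\le p_n\big(n^3e^{Cn^{2/3}}+Ct\big)\le Ct\,p_n .$$
Using $\min\{1,x\}\le\sqrt x$ and (6),
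$$\mathbb P\{N_2(t)>\nu+z\}\le C\rho^z+o(1),$$
where $C$ does not depend on $z$.

Fix $z$ so that $C\rho^z\le1/4$. With probability at least $1/2$, the stacks are regular, $\mathcal E$ and $\mathcal D_2$ hold, and $N_2(t-1)\le\nu+z\le R_1$. This event is determined by $\mathcal S$ and the actions before slot $t$.

We have $\nu>n_0$, and $p_i>1/t$ for all $i<\nu$. On the event above, the second inequality in (5) therefore gives $p_{N_2(t-1)}\ge c^{z+1}/t$. By (F3), a mistake in slot $t$ then has conditional probability at least $c^{z+1}/(4t)$. ∎
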